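# The Price of Sharing: Active Learning of Many Logistic Classifiers on the Sphere

Claude

*Autonomous unpublished manuscript*

**Abstract**

For well-specified logistic regression on the uniform sphere in $\mathbb R^d$, active learning improves on random sampling by a factor of the order of the Bayes error $\mathrm{err}^*$. We ask how many classifiers can receive this gain from the same queries. Each query returns independent labels for $K$ unrelated tasks with a common, known weight norm and a small Bayes error, and the number of queries tends to infinity. If any point of the sphere may be queried, $d-1$ tasks cost at most four times as many queries as one. When $\mathrm{err}^*\to0$ with $K/d$ bounded, we determine the minimax cost exactly, uniformly in $d$. For large $d$ and $K=\kappa d$, it is $(1+\kappa)^2$ times the single-task cost if $\kappa\le1$, and $4\kappa$ times that cost if $\kappa\ge1$. Once $K$ far exceeds $d\log(1/\mathrm{err}^*)/\mathrm{err}^*$, random sampling is optimal up to a factor close to one. For all $K$, our bounds match within a logarithmic factor in $1/\mathrm{err}^*$. A pool-based learner at low noise needs a pool exponentially large in $K$ to keep the cost bounded.

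## 1. Introduction

An active learner chooses its queries with a particular classifier in mind. Often one query answers many questions: a document receives all of its tags, or a compound goes through a whole panel of assays. The learner must then find points that are informative for many classifiers at once.

Mussmann & Dasgupta (2022) analyzed a single logistic classifier on the uniform sphere. For large $n$, the best expected excess error from $n$ adaptive queries is of order $\mathrm{err}^*d/n$. Random sampling gives $d/n$, up to a factor $\log d$ in their analysis. The gain comes from querying on the decision boundary. With $K$ boundaries, serving the tasks in turn gives $K\,\mathrm{err}^*d/n$, which uses up the gain at $K\approx1/\mathrm{err}^*$.

We show that their guarantee extends much further, and we locate its limit. The same queries serve order $d$ arbitrary tasks at constant extra cost. In the low-noise limit, the exact factor by which the error grows is

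$$\Psi(K,d)=\Bigg(\frac1{d-1}\sum_{k=1}^{d-1}\sqrt{\max\{1,K/k\}}\Bigg)^{2}.\tag{1}$$

We call $\Psi$ the *price of sharing*. Since the error decays as $1/n$, it is also the factor by which the number of queries grows.

**Table 1.** The large-$n$ value of $n$ times the minimax average excess error, under the assumptions of Section 3. The quantity $p$ is within 3% of $\mathrm{err}^*/(2\ln2)$. Each row is both an upper and a lower bound.

| Number of tasks | $n\times$ excess error |
|---|---|
| $\ln(2+K/d)=o(\ln(1/p))$ | $(1+o(1))\,\Psi(K,d)\,p\,(d-1)$ |
| $K\le d\,p^{-(1-\gamma)}$, fixed $\gamma\in(0,1]$ | $\Theta(p\,(d+K))$ |
| $K\ge B\,d\ln(1/p)/p$, $B\ge1$ | $(1+O(p+B^{-1/2}))\,(d-1)/4$ |
| any $K$ | $\min\{p(d+K),d\}$, within a factor $O\big(\frac{\ln(1/p)}{\ln\ln(1/p)}\big)$ |

The upper bound runs Gram–Schmidt on the estimated weight vectors in a random order and queries one of the resulting basis vectors. The matching lower bound uses weight vectors whose coordinates decay geometrically. For these, a point near $t$ boundaries says almost nothing about roughly the first $t$ coordinates.

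We make three contributions:

- A family of hard instances and a two-batch algorithm that together identify (1) as the exact low-noise price.
- A lower bound for every $K$, showing when the gain of active learning disappears.
- A lower bound showing that cheap sharing requires synthesized queries or an exponentially large pool.

Section 2 covers earlier work and Section 3 defines the model. Section 4 states the results, and Section 5 gives examples. Sections 6 and 7 discuss consequences and limitations. The proofs are in the appendix.

## 2. Related work

**One classifier.** Mussmann & Liang (2018) related the data efficiency of uncertainty sampling to the limiting error through a Fisher information calculation. Mussmann & Dasgupta (2022) proved minimax bounds for the case $K=1$ of our model. Passive logistic regression with Gaussian inputs now has a detailed finite-sample theory (Hsu & Mazumdar, 2024; Chardon et al., 2024; Chen & Mazumdar, 2026). Our contribution is the dependence on $K$. We claim no novelty for the single-task constants.

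**Optimal design.** Chaudhuri et al. (2015) fit a pilot estimate and then sample from a design that minimizes a trace of the inverse Fisher information. Setoudehtazangi & McLachlan (2026) evaluate designs by their leading contribution to the zero-one risk. Our algorithm follows the two-stage template, and our lower bounds use the dual certificates of A-optimal design (Kiefer, 1974). This literature expresses the risk of a given instance as an optimization problem. We find the worst-case value of that problem over all arrangements of $K$ boundaries.

**Several classifiers.** Multi-task active learning has largely been studied empirically, from Reichart et al. (2008), who consider alternating between tasks, to Jung et al. (2026). Tang & Huang (2022) and Huang et al. (2024) prove upper bounds for training several models on one labeled set. The latter work treats regression with a sampling distribution that does not depend on the labels. In Gandikota et al. (2020), each response comes from one unidentified member of a mixture of classifiers. We know of no earlier minimax analysis of adaptive queries shared by $K$ logistic classifiers.

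**Pools.** Diakonikolas et al. (2024) separate pool-based learning from membership queries for one biased halfspace. Our separation concerns homogeneous halfspaces and is caused by the number of tasks.

## 3. Setting

Mussmann & Dasgupta (2022) use inputs of norm $r$ and weights of norm $M$. Only $b=Mr$ matters, so we take inputs uniform on the unit sphere $S^{d-1}$. Throughout, we assume

$$d\ge3,\qquad b\ge12\sqrt{d-1}.\tag{2}$$

The second condition is the low-noise assumption of their upper bounds.

There are $K$ unknown unit vectors $u_1,\dots,u_K$. A query $x\in S^{d-1}$ returns fresh independent labels $y_1,\dots,y_K\in\{-1,1\}$ with

$$\Pr(y_j=1\mid x)=\sigma(b\,u_j\cdot x),\qquad\sigma(t)=1/(1+e^{-t}).$$

The learner knows $b$ and may be randomized. It makes $n$ adaptive queries and outputs measurable classifiers $f_1,\dots,f_K$, which need not be linear.

Let $\mathrm{err}_u(f)$ be the zero-one error of $f$ on a uniform input when the true direction is $u$. All tasks have the same Bayes error $\mathrm{err}^*$. The minimax risk is

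$$R_n=\inf_{\text{learners}}\ \sup_{u_1,\dots,u_K}\ \frac1K\sum_{j=1}^K\mathbb E[\mathrm{err}_{u_j}(f_j)]-\mathrm{err}^*.$$

We bound $\underline R=\liminf_n nR_n$ and $\overline R=\limsup_n nR_n$, where $d,K,b$ stay fixed as $n\to\infty$.

A label with logit $t$ has mean $\tau(t)=\tanh(t/2)$ and variance $\chi(t)=1-\tau(t)^2=2\tau'(t)$. Let $T$ be one coordinate of a uniform point on the sphere, and let $\varphi$ be its density at zero. Define

$$p=\frac\varphi b,\qquad\bar k=\min\{k,K\},\qquad H=\sum_{k=1}^{d-1}\bar k^{-1/2}.$$

Then $\Psi=KH^2/(d-1)^2$. With $\kappa=K/(d-1)$, the inequality $\sum_{k\le t}k^{-1/2}\le2\sqrt t$ gives

$$\max\{1,\kappa\}\le\Psi\le\begin{cases}(1+\kappa)^2&\kappa\le1,\\4\kappa&\kappa\ge1.\end{cases}\tag{3}$$

Since $\sum_{k\le t}k^{-1/2}\sim2\sqrt t$, the right side is the limit of $\Psi$ as $d\to\infty$ with $\kappa$ fixed.

## 4. Results

### 4.1. Bayes error

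The quantity $p$ is the density of the logit at zero. It is nearly proportional to the Bayes error.

**Lemma 4.1.** *Under (2), $p\le1/30$, $\sqrt d/b\le5p$, and*

$$1-19p^2\le\frac{\mathrm{err}^*}{2p\ln2}\le1.$$

*Moreover, $\mathbb E[\chi(bT)(1-T^2)]\ge4p/(1+p)$, and $\mathbb E[\chi(sbT)]\le4p/s$ for all $s>0$.*

### 4.2. Excess error and distance

To obtain exact constants, we must convert between classification and estimation without loss, including for nonlinear classifiers. Put $a=b^2p/(4(d-1))$.

**Lemma 4.2.** *(i) For unit vectors $u$ and $\hat u$, the classifier $\mathrm{sign}(\hat u\cdot x)$ has excess error at most $a\|\hat u-u\|^2$ under $u$.*

*(ii) Fix a unit vector $u^0$ and $h>0$. Every classifier $f$ determines a vector $c_h(f)$ such that, for all unit $u$ with $\|u-u^0\|\le h$,*

$$\mathrm{err}_u(f)-\mathrm{err}^*\ge\frac{\tanh(bh)}{bh}\,a\,\|c_h(f)-u\|^2.$$

Both lemmas are proved in Appendix A.

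### 4.3. Fisher information tools

Fix reference directions $u_1,\dots,u_K$ and a positive semidefinite $d\times d$ matrix $G$. Let $P_j$ be the projection onto $u_j^\perp$. The *load* of a query is

$$L(x)=\sum_{j=1}^K\chi(b\,u_j\cdot x)\,\|GP_jx\|^2.$$

It counts the boundaries near $x$, weighted by how valuable $G$ considers the direction of $x$.

**Lemma 4.3.** *Suppose that every permitted learner satisfies $\mathbb E\big[\frac1n\sum_iL(x_i)\big]\le\bar L$, for all $n$ and all true directions. Then*

$$\underline R\ge\frac{pK(\operatorname{tr}G-\|G\|)^2}{(d-1)\bar L}.$$

We may always take $\bar L=\max_xL(x)$. For example, $G=I$ and $\bar L=K$ give

$$\underline R\ge p(d-1).\tag{4}$$

The proof, in Appendix B, is a weighted van Trees argument (Gill & Levit, 1995).

### 4.4. Lower bounds

If the directions are in general position, a point lies on at most $d-1$ boundaries. This suggests a price of $\max\{1,\kappa\}$. The true price is larger, because a point on many boundaries may be forced to point in a direction of little value.

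For intuition, take $u_j\propto(1,j\delta,(j\delta)^2,\dots,(j\delta)^{d-1})$ with $\delta$ small. A query on $t$ boundaries is the coefficient vector of a polynomial with $t$ roots near zero, so its first $t$ coefficients nearly vanish. A query that measures coefficient $k$ therefore serves at most $k$ tasks.

This example needs $b$ to be very large in terms of $d$. A random version works at a noise level that depends only on $K/d$.

**Theorem 4.4.** *For every $\varepsilon\in(0,1)$ there is a constant $C_\varepsilon$ with the following property. If (2) holds and $p\le(2+K/d)^{-C_\varepsilon}$, then*

$$\underline R\ge(1-\varepsilon)\,\Psi(K,d)\,p\,(d-1).$$

The next bound places no restriction on $K$.

**Theorem 4.5.** *Under (2), for every $K$ and every $\lambda>0$,*

$$\underline R\ge\frac{d-1}{1+p}\cdot\frac{\lambda Kp}{4Kp(e^\lambda-1)+3d\ln(1/p)}.\tag{5}$$

*In particular:*

*(a) If $K\le dp^{-(1-\gamma)}$ with $\gamma\in(0,1]$, then $\underline R\ge\gamma p(K+d-1)/8$.*

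*(b) If $K\ge Bd\ln(1/p)/p$ with $B\ge1$, then $\underline R\ge\dfrac{d-1}{(1+p)(4+7B^{-1/2})}$.*

*(c) For all $K$, $\underline R\ge c\,\dfrac{\ln\ln(1/p)}{\ln(1/p)}\min\{p(d+K),d\}$, where $c>0$ is universal.*

Finally, consider learners that cannot synthesize their queries.

**Theorem 4.6.** *Assume (2) and fix $\rho\ge1$. Restrict the learner to $n$ distinct members of a pool of $\lfloor\rho n\rfloor$ independent uniform points. Then, for every $\lambda>0$,*

$$\underline R\ge(d-1)\,\frac{\lambda Kp}{4Kp(e^\lambda-1)+\ln\rho}.$$

*Hence $\underline R\le Cp(d-1)$ requires $\ln\rho\ge K\big(\frac{\ln(1/p)}{2C}-4\sqrt p\big)$.*

For fixed $C$ and small $p$, the pool must therefore contain $(1/p)^{\Omega(K)}$ points per query. Theorem 4.4 is proved in Appendix C, and Theorems 4.5 and 4.6 in Appendix D.

### 4.5. Algorithm for the upper bounds

A *design* is a distribution $\mu$ on the sphere. Given estimates $\tilde u_j$, with projections $\tilde P_j$ onto $\tilde u_j^\perp$, define the operators

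$$A_j=\mathbb E_{x\sim\mu}\big[\chi(b\,\tilde u_j\cdot x)\,\tilde P_jxx^\top\tilde P_j\big]\quad\text{on }\tilde u_j^\perp.$$

We need one design that makes every $\operatorname{tr}A_j^{-1}$ small. Suppose the estimates are in general position, meaning that any $\min\{K,d\}$ of them are linearly independent. The *Gram–Schmidt design* draws each query as follows.

1. Draw a uniform permutation $\pi$ of the tasks.
2. Orthonormalize $\tilde u_{\pi(1)},\dots,\tilde u_{\pi(\min\{K,d\})}$ in this order to get $e_0,e_1,\dots$. If $K<d$, complete the basis with vectors that do not depend on $\pi$.
3. Output $e_k$ with probability $\bar k^{-1/2}/H$, for $k=1,\dots,d-1$.

**Lemma 4.7.** *For estimates in general position, the Gram–Schmidt design satisfies $\operatorname{tr}A_j^{-1}\le KH^2$ for every $j$.*

The bound does not depend on how well conditioned the estimates are.

**Algorithm 1.**

1. Query $m=\lceil n^{2/3}\rceil$ uniform points.
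2. Let $\tilde u_j$ be the direction of $\xi_j+\sum_{i\le m}y_{ij}x_i$, where the $\xi_j\sim N(0,I_d)$ are independent.
3. Query $n-m$ independent points from a design $\mu$ built from $\tilde u_1,\dots,\tilde u_K$.
4. For each task, return $\mathrm{sign}((\tilde u_j+\hat z_j)\cdot x)$, where
$$\hat z_j=\frac{2}{b(n-m)}A_j^{-1}\sum_{i>m}\big(y_{ij}-\tau(b\,\tilde u_j\cdot x_i)\big)\tilde P_jx_i.$$

Step 2 is the averaging estimator of Servedio (1999), perturbed so that general position holds almost surely. Step 4 is a classical one-step correction (van der Vaart, 2000).

### 4.6. Upper bounds

**Theorem 4.8.** *Assume (2). For all true directions and every task, the expected excess error of Algorithm 1 is at most*

$$\Psi(K,d)\,\frac{p(d-1)}n+O(n^{-4/3})$$

*with the Gram–Schmidt design. With the uniform design, it is at most $\frac{(1+p)(d-1)}{4n}+O(n^{-4/3})$. The implied constants depend only on $d,K,b$. Consequently,*

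$$\overline R\le(d-1)\min\{\Psi p,\ (1+p)/4\}.$$

Lemma 4.7 and this theorem are proved in Appendix E. Together with (3) and Theorems 4.4 and 4.5, the theorem gives every row of Table 1. By (3) and (4), it also shows that $d-1$ tasks cost at most four times as much as one, at every noise level allowed by (2).

## 5. Examples

**Size of the price.** In dimension $d=10$, the low-noise prices are as follows.

| $K$ | 1 | 2 | 5 | 9 | 20 |
|---|---|---|---|---|---|
| Separate queries for each task | 1 | 2 | 5 | 9 | 20 |
| Optimal sharing, $\Psi$ | 1 | 1.09 | 1.56 | 2.46 | 5.47 |

**Maximal joint uncertainty.** When $K<d$, one can query points lying on all $K$ boundaries. These points say nothing about perturbations of the weights inside their common span. For $K\ge2$ linearly independent directions, every $A_j$ is then singular. This is why the design must also use points on few boundaries.

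**Orthogonal tasks.** If $K=d$ and the estimates are orthonormal, querying a random $\tilde u_j$ gives $A_j=\tilde P_j/d$. The design value $\operatorname{tr}A_j^{-1}=d(d-1)$ is almost the single-task value $(d-1)^2$. So the factor four at $K\approx d$ does not come from tasks that are far apart. Our hard instances are strongly correlated.

## 6. Discussion

**Non-adaptive designs.** Mussmann & Dasgupta (2022) conjectured that a design fixed in advance has the same rate as random sampling. Such a design serves any number of tasks at its single-task risk. Letting $B\to\infty$ in Theorem 4.5(b) therefore bounds its asymptotic constant below by $(d-1)/(4(1+p))$. The theorem says more: with enough tasks, even full adaptivity is of almost no use.

**The remaining gap.** For $K$ between $dp^{-1+o(1)}$ and $d\ln(1/p)/p$, our bounds can differ by a factor of order $\ln(1/p)/\ln\ln(1/p)$. We have not closed this gap. It comes from the union bound over queries that happen to lie near unusually many boundaries.

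**Scope.** All results take $n\to\infty$ first, and we have not optimized how large $n$ must be. The algorithm uses the value of $b$. The lower bounds use conditional independence of the $K$ labels, while the upper bounds do not.

## 7. Conclusion

On the sphere, the Bayes-error gain of active learning can be shared by order $d$ tasks at constant cost. At low noise, randomly ordered Gram–Schmidt queries attain the best possible worst-case constant. With more tasks the gain declines roughly as $d/K$, and it vanishes near $K=d/\mathrm{err}^*$, up to a logarithmic factor.

## References

Alon, N. and Klartag, B. Optimal compression of approximate inner products and dimension reduction. *FOCS*, 2017.

Chardon, H., Lerasle, M., and Mourtada, J. Finite-sample performance of the maximum likelihood estimator in logistic regression. arXiv:2411.02137, 2024.

Chaudhuri, K., Kakade, S., Netrapalli, P., and Sanghavi, S. Convergence rates of active learning for maximum likelihood estimation. *NeurIPS*, 2015.

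Chen, J. and Mazumdar, A. Minimax optimal estimator and improved error rate for the MLE in logistic regression with Gaussian design. arXiv:2608.17260, 2026.

Chow, C. K. On the characterization of threshold functions. *Symposium on Switching Circuit Theory and Logical Design*, 1961.

Davidson, K. and Szarek, S. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.

Diakonikolas, I., Kane, D., and Ma, M. Active learning of general halfspaces: Label queries vs membership queries. *NeurIPS*, 2024.

Gandikota, V., Mazumdar, A., and Pal, S. Recovery of sparse linear classifiers from mixture of responses. *NeurIPS*, 2020.

Gill, R. and Levit, B. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1:59–79, 1995.

Hsu, D. and Mazumdar, A. On the sample complexity of parameter estimation in logistic regression with normal design. *COLT*, 2024.

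Huang, S.-J., Li, Y., Sun, Y., and Tang, Y.-P. One-shot active learning based on Lewis weight sampling for multiple deep models. arXiv:2405.14121, 2024.

Jung, J., Kang, S., and Han, J. Deconstructing multi-task active learning: The paradox of gradient conflict and orthogonal decomposition. arXiv:2610.23623, 2026.

Kiefer, J. General equivalence theory for optimum designs (approximate theory). *Annals of Statistics*, 2:849–879, 1974.

Mussmann, S. and Dasgupta, S. Constants matter: The performance gains of active learning. *ICML*, 2022.

Mussmann, S. and Liang, P. On the relationship between data efficiency and error for uncertainty sampling. *ICML*, 2018.

Reichart, R., Tomanek, K., Hahn, U., and Rappoport, A. Multi-task active learning for linguistic annotations. *ACL*, 2008.

Rudelson, M. and Vershynin, R. Smallest singular value of a random rectangular matrix. *Communications on Pure and Applied Mathematics*, 62:1707–1739, 2009.

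Servedio, R. On PAC learning using Winnow, Perceptron, and a Perceptron-like algorithm. *COLT*, 1999.

Setoudehtazangi, F. and McLachlan, G. J. Risk-optimal active learning with informative abstention. arXiv:2611.24986, 2026.

Tang, Y.-P. and Huang, S.-J. Active learning for multiple target models. *NeurIPS*, 2022.

van der Vaart, A. W. *Asymptotic Statistics*. Cambridge University Press, 2000.

# Appendix

Appendix A proves the facts about the sphere, Appendices B–D the lower bounds, and Appendix E the upper bounds. We use the standard bound $(2\pi e/t)^{t/2}$ on the volume of the unit ball in $\mathbb R^t$.

## A. General sphere lemmas

### A.1. Proof of Lemma 4.1

The density of $T$ on $[-1,1]$ is $\varphi(1-t^2)^{(d-3)/2}$, where $\varphi=\Gamma(d/2)/(\sqrt\pi\,\Gamma((d-1)/2))$. Log-convexity of $\Gamma$ gives

$$\frac{d-2}{2\pi}\le\varphi^2\le\frac{d-1}{2\pi}.\tag{6}$$

With (2), this yields

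$$p\le\frac1{12\sqrt{2\pi}}\le\frac1{30},\qquad\frac d{b^2}\le6\pi p^2\le25p^2,\qquad\frac{d-1}{b^2}\le4\pi p^2.$$

The density of $bT$ is at most $p$. Since $\int_0^\infty\sigma(-s)\,ds=\ln2$ and $\int_{\mathbb R}\chi=4$, we get

$$\mathrm{err}^*=\mathbb E\,\sigma(-b|T|)\le2p\ln2,\qquad\mathbb E\,\chi(sbT)\le4p/s.$$

For the lower bounds, Bernoulli's inequality gives, for every real $s$,

$$(1-s^2/b^2)_+^{(d-1)/2}\ge1-\frac{(d-1)s^2}{2b^2}\ge1-2\pi p^2s^2.$$

The density of $bT$ at $s$ is at least $p$ times the left side. Using $\int_0^\infty s^2\sigma(-s)\,ds\le2$, we obtain

$$\mathrm{err}^*\ge2p(\ln2-4\pi p^2)\ge2p\ln2\,(1-19p^2).$$

Similarly, $\int_{\mathbb R}s^2\chi(s)\,ds=4\pi^2/3$ gives

$$\mathbb E[\chi(bT)(1-T^2)]\ge4p(1-21p^2)\ge\frac{4p}{1+p}.\qquad\square$$

### A.2. Proof of Lemma 4.2

Direct integration gives $\mathbb E|T|=2\varphi/(d-1)$. Let $c(f)=\mathbb E[f(x)x]/\mathbb E|T|$ be the normalized Chow vector of $f$ (Chow, 1961). Then $\|c(f)\|\le1$, and $c(f)=\hat u$ when $f=\mathrm{sign}(\hat u\cdot x)$.

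Let $D$ be the event $f(x)\ne\mathrm{sign}(u\cdot x)$. The excess error is $\mathbb E[|\tau(bu\cdot x)|\mathbf 1_D]$. Its linearization is

$$\frac b2\,\mathbb E\big[|u\cdot x|\mathbf 1_D\big]=\frac b4\,\mathbb E\big[|u\cdot x|-f(x)\,u\cdot x\big]=2a\,(1-u\cdot c(f)).\tag{7}$$

Part (i) follows from $|\tau(t)|\le|t|/2$.

For (ii), let $f^h$ equal $f$ where $|u^0\cdot x|\le h$, and $\mathrm{sign}(u^0\cdot x)$ elsewhere. Put $c_h(f)=c(f^h)$.

If $\|u-u^0\|\le h$, then $f^h$ agrees with the Bayes rule outside the band. Its error is therefore at most that of $f$. Inside the band, $|u\cdot x|\le2h$, so

$$|\tau(bu\cdot x)|\ge\frac{\tanh(bh)}{bh}\cdot\frac b2|u\cdot x|.$$

Now apply (7) to $f^h$, and use $2(1-u\cdot c)\ge\|u-c\|^2$ for $\|c\|\le1$. $\square$

## B. Lower bound setup: proof of Lemma 4.3

Fix $h\in(0,1)$. Draw independent $z_j\in u_j^\perp$ with densities $q_j(z)\propto(1-4\|z\|^2/h^2)_+^4$. Let the true directions be

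$$w_j=\sqrt{1-\|z_j\|^2}\,u_j+z_j,$$

so that $\|w_j-u_j\|\le h$. Apply Lemma 4.2(ii) with $u^0=u_j$, and set $\hat z_j=P_jc_h(f_j)$. Since $P_jw_j=z_j$, the learner's average risk under this prior is at least

$$\frac{\tanh(bh)}{bh}\cdot\frac aK\sum_j\mathbb E\|\hat z_j-z_j\|^2.\tag{8}$$

Condition on the learner's random seed, including the pool if there is one. Each query is then a function of earlier labels. The joint density of the $z_j$ and the labels is

$$\prod_jq_j(z_j)\prod_{i,j}\sigma(b\,y_{ij}\,w_j\cdot x_i).$$

Its logarithmic gradient in $z_j\in u_j^\perp$ is

$$s_j=\nabla\ln q_j(z_j)+\frac b2\sum_{i=1}^n\big(y_{ij}-\tau(bw_j\cdot x_i)\big)D_{ij},\qquad D_{ij}=P_jx_i-\frac{(u_j\cdot x_i)\,z_j}{\sqrt{1-\|z_j\|^2}}.$$

The density is continuously differentiable and compactly supported in $z_j$, and $\hat z_j$ depends only on the labels. Integrating by parts, summing over the labels and averaging over the seed gives

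$$\mathbb E\big[(\hat z_j-z_j)^\top Gs_j\big]=\operatorname{tr}(P_jGP_j)\ge\operatorname{tr}G-\|G\|.\tag{9}$$

Given $z_1,\dots,z_K$, the terms of the sum in $s_j$ are martingale differences. Therefore

$$\sum_j\mathbb E\|Gs_j\|^2=C_h+\frac{b^2}4\sum_i\mathbb E\sum_j\chi(bw_j\cdot x_i)\|GD_{ij}\|^2.$$

Here $C_h=\sum_j\mathbb E\|G\nabla\ln q_j\|^2$ is finite and does not depend on $n$ or the learner. As $h\to0$, the inner sum tends to $L(x_i)$, uniformly in $x_i$ and the $z_j$. The right side is thus at most $C_h+\frac{b^2n}4(\bar L+o_h(1))$.

Sum (9) over $j$ and apply Cauchy–Schwarz:

$$\sum_j\mathbb E\|\hat z_j-z_j\|^2\ge\frac{K^2(\operatorname{tr}G-\|G\|)^2}{C_h+\frac{b^2n}4(\bar L+o_h(1))}.$$

Substitute this into (8), multiply by $n$, let $n\to\infty$, and then let $h\to0$. The lemma follows because $4a/b^2=p/(d-1)$. $\square$

## C. Sharp lower bound: proof of Theorem 4.4

Fix $\eta\in(0,1/10]$. We prove the bound with a factor $1-O(\sqrt\eta)$, where the implied constant is universal. Choosing $\eta$ small in terms of $\varepsilon$ then gives the theorem.

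If $K<\eta d$, then $\Psi\le(1+2\eta)^2$ by (3), and (4) suffices. So assume $K\ge\eta d$. Index coordinates by $0,\dots,d-1$, and put

$$\omega=2+K/d,\qquad Q=3\sqrt\omega,\qquad\theta=\Big(\frac\eta{200\,\omega}\Big)^{2/\eta}.$$

### C.1. A matrix in quantitative general position

**Lemma C.1.** *There is a $K\times d$ matrix $\Xi$ with nonzero rows and $\|\Xi\|\le Q\sqrt d$ that has the following property. Let $J$ be any set of $t\ge\eta d$ rows, and let $\ell=\min\{d,\lceil(1-\eta)t\rceil\}$. Then every $v$ supported on the first $\ell$ coordinates satisfies*

$$\|\Xi_Jv\|\ge\theta\sqrt d\,\|v\|.$$

*Proof.* We use the standard net argument for tall random matrices (see Rudelson & Vershynin, 2009). Take independent standard Gaussian entries. Then $\mathbb E\|\Xi\|\le\sqrt K+\sqrt d\le\sqrt{2\omega d}$ (Davidson & Szarek, 2001). By Markov's inequality, the norm bound holds with probability more than $1/2$.

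For $\alpha\le1$, packing balls of radius $\alpha/2$ into a spherical shell shows that $S^{\ell-1}$ has an $\alpha$-net of size at most

$$2\ell(1+2/\alpha)^{\ell-1}\le2(6/\alpha)^{\ell-1}.$$

Take $\alpha=\theta/Q$. If the norm bound holds and the property fails for $J$, then some net point has $\|\Xi_Jv\|\le2\theta\sqrt d$.

For a fixed unit $v$, the vector $\Xi_Jv$ is standard Gaussian in $\mathbb R^t$. Bounding its density by $(2\pi)^{-t/2}$ shows that this event has probability at most $(2\theta\sqrt{e/\eta})^t$.

There are at most $(e\omega/\eta)^t$ sets of size $t$, and $\ell-1\le(1-\eta)t$. The union bound for size $t$ is therefore at most

$$2\Big[\frac{e\omega}\eta\cdot6Q\cdot2\sqrt{e/\eta}\cdot\theta^\eta\Big]^t\le2\cdot100^{-t}.$$

These bounds sum over $t\ge1$ to less than $1/2$. The rows are nonzero almost surely. $\square$

### C.2. The instance and the certificate

Set

$$\zeta=\frac{\eta^2}\omega,\qquad\delta=\Big(\frac{\zeta\theta}{2Q}\Big)^{1/\eta^2},\qquad Z=\ln\frac{4\omega}{\eta^2},\qquad\beta=\frac{\sqrt d}b.$$

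Since $\omega\ge2$, each of $\zeta,\theta,\delta,1/Q,1/Z$ is at least $\omega^{-C}$ for some $C$ depending only on $\eta$. Also $\beta\le5p$ by Lemma 4.1. For $C_\varepsilon$ large enough, the hypothesis $p\le\omega^{-C_\varepsilon}$ therefore implies

$$Z\beta\le\frac{\zeta\theta\delta}{2Q}.\tag{10}$$

Let $S=\operatorname{diag}(\delta^{k/d})_{k=0}^{d-1}$, and let $\Xi_j$ be the $j$th row of $\Xi$. Define

$$u_j=\frac{S\Xi_j}{\|S\Xi_j\|},\qquad G=\operatorname{diag}(g_0,\dots,g_{d-1}),\qquad g_k=\max\{\eta d,\bar k\}^{-1/2}.$$

The $g_k$ are nonincreasing, with $g_0^2=1/(\eta d)$. For $k\ge\eta d$ we have $g_k=\bar k^{-1/2}$. Since $H\ge\sqrt{d-1}$,

$$\operatorname{tr}G-\|G\|=\sum_{k\ge1}g_k\ge H-2\sqrt{\eta d}\ge(1-3\sqrt\eta)H.\tag{11}$$

### C.3. Bounding the load

We show that $L(x)\le1+O(\eta)$ for every unit $x$. Let $J=\{j:b|u_j\cdot x|\le Z\}$ and $t=|J|$.

Because $\chi(s)\le4e^{-|s|}$, the tasks outside $J$ contribute at most $4Ke^{-Z}g_0^2\le\eta$. If $t<\eta d$, the tasks in $J$ contribute at most $tg_0^2\le1$, and we are done.

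Suppose $t\ge\eta d$. Put $v=Sx$, and let $\ell$ be as in Lemma C.1. For $j\in J$ we have $|\Xi_j\cdot v|\le\|\Xi_j\|Z/b$. Hence

$$\|\Xi_Jv\|\le\|\Xi\|_F\,Z/b\le Q\sqrt d\,Z\beta.$$

If $\ell=d$, Lemma C.1 would give $\theta\delta\le\theta\|v\|\le QZ\beta$, contradicting (10). So $\ell=\lceil(1-\eta)t\rceil\le d-1$.

Split $v$ into its coordinates below $\ell$ and the rest. The second part has norm at most $\delta^{\ell/d}$. Lemma C.1 and the triangle inequality give

$$\theta\|v_{<\ell}\|\le Q\big(Z\beta+\delta^{\ell/d}\big).$$

Let $i=\lceil(1-2\eta)t\rceil$. Then $1\le i\le\ell$ and $\ell-i+1\ge\eta t\ge\eta^2d$. Undoing the scaling by $S$ and using (10),

$$\|x_{<i}\|\le\delta^{-(i-1)/d}\|v_{<\ell}\|\le\frac Q\theta\Big(\frac{Z\beta}\delta+\delta^{\eta^2}\Big)\le\zeta.$$

For $j\in J$ we also have $|u_j\cdot x|\le Z/b\le\zeta$, so

$$\|GP_jx\|\le\|Gx\|+g_0|u_j\cdot x|\le g_i+2g_0\zeta.$$

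Since $i\le t\le K$, we have $tg_i^2\le t/i\le(1-2\eta)^{-1}$ and $tg_0^2\le\omega/\eta$. Adding the tasks outside $J$,

$$L(x)\le\big((1-2\eta)^{-1/2}+2\eta\big)^2+\eta=1+O(\eta).$$

Lemma 4.3 and (11) now give

$$\underline R\ge(1-O(\sqrt\eta))\,\frac{pKH^2}{d-1}=(1-O(\sqrt\eta))\,\Psi\,p\,(d-1).\qquad\square$$

## D. Lower bounds for many tasks and for pools

In this section $G=I$. Then $L(x)\le F(x)$, where $F(v)=\sum_j\chi(b\,u_j\cdot v)$, and Lemma 4.3 reads

$$\underline R\ge pK(d-1)/\bar L.\tag{12}$$

Draw the reference directions independently and uniformly. We have $e^{\lambda s}\le1+(e^\lambda-1)s$ for $s\in[0,1]$. By Lemma 4.1, every fixed $v\ne0$ then satisfies

$$\mathbb E\,e^{\lambda F(v)}\le\exp\big(4Kp(e^\lambda-1)/\|v\|\big).\tag{13}$$

### D.1. Proof of Theorem 4.5

A deterministic net would cost a factor $\log d$. We avoid this by random rounding, as in Alon & Klartag (2017).

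Let $\mathcal N$ be the set of points of the grid $(p/b)\mathbb Z^d$ whose norm is within $5p^2$ of one. A grid cell has diameter $p\sqrt d/b\le5p^2$. The cells centered at points of $\mathcal N$ are disjoint and lie in the ball of radius $1.01$. By (6), $b\le\sqrt{d/(2\pi)}/p$. Comparing volumes,

$$|\mathcal N|\le\big(1.01\sqrt{2\pi e/d}\;b/p\big)^d\le(2/p^2)^d\le p^{-3d}.$$

Given a unit $x$, round each coordinate independently and without bias to an adjacent grid value. The result $v$ lies in $\mathcal N$. For any unit $u$, the variable $bu\cdot v$ has mean $bu\cdot x$ and variance at most $p^2/4$. Since $(\ln\chi)''=-\chi/2\ge-1/2$, Jensen's inequality and Taylor's theorem give

$$\mathbb E_v\,\chi(bu\cdot v)\ge\exp\big(\mathbb E_v\ln\chi(bu\cdot v)\big)\ge e^{-p^2/16}\chi(bu\cdot x).$$

Thus $\max_{\|x\|=1}F(x)\le e^{p^2/16}\max_{\mathcal N}F$ for every choice of directions. By (13),

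$$\mathbb E\max_{\mathcal N}F\le\frac1\lambda\ln\sum_{v\in\mathcal N}\mathbb E\,e^{\lambda F(v)}\le\frac1\lambda\Big(3d\ln\frac1p+\frac{4Kp(e^\lambda-1)}{1-5p^2}\Big).$$

Fix directions for which $\max_{\mathcal N}F$ is at most this value. Since $e^{p^2/16}/(1-5p^2)\le1+p$, inequality (12) gives (5).

*Part (a).* Take $\lambda=\gamma\ln(1/p)$. The second denominator in (5) is at most $4d+3d\ln(1/p)\le4.2\,d\ln(1/p)$. As $d\ge3$, this gives $\underline R\ge\gamma Kp/7$. Average this bound and (4) with weights $7/8$ and $1/8$.

*Part (b).* Take $\lambda=B^{-1/2}\le1$. Then $e^\lambda-1\le\lambda+\lambda^2$ and $3d\ln(1/p)\le3\lambda^2Kp$, which give the claim.

*Part (c).* Take $\lambda=\ln\ln(1/p)$. If $Kp\le d$, the second denominator in (5) is at most $7d\ln(1/p)$, and we combine the result with (4). If $Kp>d$, note that the right side of (5) increases with the real variable $K$, and use its value at $K=d/p$. $\square$

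### D.2. Proof of Theorem 4.6

By (13) and Fubini's theorem, some choice of reference directions satisfies

$$\mathbb E_x\,e^{\lambda F(x)}\le\exp\big(4Kp(e^\lambda-1)\big)$$

for uniform $x$. Fix this choice. The queries are distinct members of the pool, whose law does not depend on the true directions. By Jensen's inequality,

$$\exp\Big(\lambda\,\mathbb E\,\frac1n\sum_iF(x_i)\Big)\le\frac1n\,\mathbb E\sum_{x\in\text{pool}}e^{\lambda F(x)}\le\rho\exp\big(4Kp(e^\lambda-1)\big).$$

So (12) applies with $\bar L=(4Kp(e^\lambda-1)+\ln\rho)/\lambda$.

For the last claim, take $\lambda=\frac12\ln(1/p)$. Then $\underline R\le Cp(d-1)$ forces $\lambda K\le C(4K\sqrt p+\ln\rho)$. $\square$

## E. Upper bounds

### E.1. Proof of Lemma 4.7

The vector $e_k$ is orthogonal to $\tilde u_{\pi(1)},\dots,\tilde u_{\pi(\bar k)}$. It does not change when the first $\bar k$ entries of $\pi$ are permuted. Therefore

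$$\mathbb E\big[\mathbf 1\{j\in\{\pi(1),\dots,\pi(\bar k)\}\}\,e_ke_k^\top\big]=\frac{\bar k}K\,\mathbb E\big[e_ke_k^\top\mid\pi(1)=j\big].$$

On the event in the indicator, $\chi(b\tilde u_j\cdot e_k)=1$ and $\tilde P_je_k=e_k$. Dropping all other contributions to $A_j$ gives

$$A_j\succeq\mathbb E\big[W_\pi\mid\pi(1)=j\big],\qquad W_\pi=\sum_{k=1}^{d-1}\frac{\sqrt{\bar k}}{KH}\,e_ke_k^\top.$$

When $\pi(1)=j$, the vectors $e_1,\dots,e_{d-1}$ form an orthonormal basis of $\tilde u_j^\perp$. On that space,

$$\operatorname{tr}W_\pi^{-1}=\sum_{k=1}^{d-1}\frac{KH}{\sqrt{\bar k}}=KH^2.$$

The trace of the inverse is decreasing and convex on positive definite operators. Jensen's inequality completes the proof. $\square$

### E.2. Proof of Theorem 4.8

Suppose the design satisfies $\operatorname{tr}A_j^{-1}\le V$ almost surely, for a constant $V$. We show that task $j$ has expected excess error at most

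$$\frac{pV}{(d-1)n}+O(n^{-4/3}).\tag{14}$$

Drop the index $j$. Implied constants depend only on $d,b,V$.

*The first batch.* Let $g=(\xi+\sum_{i\le m}y_ix_i)/m$. By symmetry, $\mathbb Eg=c_0u$ with $c_0=\mathbb E[T\tau(bT)]>0$. The vectors $y_ix_i$ are independent and bounded, so $\mathbb E\|g-c_0u\|^4=O(m^{-2})$. The error $\Delta=\|\tilde u-u\|$ is at most $2\|g-c_0u\|/c_0$. Hence

$$\mathbb E\Delta^4=O(n^{-4/3}),\qquad\mathbb E\Delta=O(n^{-1/3}).\tag{15}$$

*The second batch.* Condition on all the pilot estimates, and put $z=\tilde Pu$. Then $u-\tilde u=z-(\Delta^2/2)\tilde u$. By Taylor's theorem, uniformly in $x$,

$$\mathbb E[y-\tau(b\tilde u\cdot x)\mid x]=\frac b2\,\chi(b\tilde u\cdot x)\,z\cdot x+O(\Delta^2),$$

$$\mathbb E[(y-\tau(b\tilde u\cdot x))^2\mid x]=\chi(b\tilde u\cdot x)+O(\Delta).$$

Since $\|A^{-1}\|\le V$, the first identity gives $\mathbb E\hat z=z+O(\Delta^2)$. The second bounds the variance, and together they give

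$$\mathbb E\|\hat z-z\|^2\le\frac{4(\operatorname{tr}A^{-1}+O(\Delta))}{b^2(n-m)}+O(\Delta^4).$$

*Normalization.* Let $\hat u$ be the direction of $\tilde u+\hat z$. The vector $\tilde u+\hat z$ has norm at least one, so $\hat u$ is its projection onto the unit ball. Thus

$$\|\hat u-u\|^2\le\|\tilde u+\hat z-u\|^2=\|\hat z-z\|^2+\Delta^4/4.$$

Average over the first batch using (15), and apply Lemma 4.2(i). This proves (14).

*The two designs.* For the Gram–Schmidt design, Lemma 4.7 gives $V=KH^2=\Psi(d-1)^2$. For the uniform design, symmetry gives

$$A=\frac{\mathbb E[\chi(bT)(1-T^2)]}{d-1}\,\tilde P,$$

so Lemma 4.1 allows $V=(1+p)(d-1)^2/(4p)$. Substituting these two values into (14) proves the theorem. $\square$
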